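# A PROJECTION PROOF THAT THE DAVIDON AND CONJUGATE GRADIENT METHODS AGREE ON POSITIVE DEFINITE QUADRATICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Myers showed that the Davidon method, started from the identity matrix, searches along positive multiples of the conjugate gradient directions. The function is a positive definite quadratic, the two methods start at the same point, and the arithmetic and line searches are exact. A shorter proof is given here. It consists of a two-line geometric lemma and one induction, and it quotes no property of either method.

The negative term of the Davidon update performs Gram-Schmidt orthogonalization on the gradient differences. This makes the Davidon direction a weighted mean of the gradients, while the conjugate gradient direction is a multiple of the corresponding weighted sum. The same induction shows that both methods are well defined and reach the minimum in at most $n$ steps. The other three theorems of Myers' paper follow at once.

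## INTRODUCTION

Let

$$f(x)=f(h)+\tfrac12 (x-h)^TA(x-h)$$

be a function of $n$ variables, with $A$ symmetric and positive definite. Its gradient at $x_i$ is $g_i=A(x_i-h)$. An exact search from $x_i$ along a non-zero vector $p$ leads to $x_{i+1}$, the minimum of $f$ on that line. With $\Delta x_i=x_{i+1}-x_i$ and $\Delta g_i=g_{i+1}-g_i$,

$$\Delta x_i=-\frac{p^Tg_i}{p^TAp}\,p\qquad\text{and}\qquad \Delta x_i^Tg_{i+1}=0 \tag{1}$$

Rescaling $p$ does not change the step. Since $\Delta g_i=A\,\Delta x_i$,

$$\Delta x_j^T\Delta g_i=\Delta x_i^T\Delta g_j,\qquad\text{and}\qquad \Delta x_i^T\Delta g_i>0\ \text{ if }\ \Delta x_i\ne0 \tag{2}$$

Nothing more about $f$ will be needed.

The main result of Myers (Ref. 1, Theorem 2) concerns the Davidon method (Refs. 2, 3), started from the identity matrix, and the conjugate gradient method (Ref. 4). It states that, on such a function and with exact searches, their directions differ only by positive factors. Her proof starts from the known conjugacy and orthogonality theorems for the two methods. It then finds eigenvectors of the Davidon matrix, derives a recursion for the directions, and compares the recursions by induction.

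Later proofs mainly take one of two routes. The first, used by Nazareth (Ref. 5) for the BFGS update, was recently applied to the Broyden class by Bourhis et al. (Ref. 6, Theorem 3.1). It quotes the orthogonality theorem for conjugate gradients, shows that each matrix fixes all later gradients, and expands the update to find a recurrence for the factor. The second, represented by Forsgren and Odland (Ref. 7), quotes the Krylov subspace description of conjugate gradients. It identifies the direction by its conjugacy, using the secant equations for all earlier steps. Reference 8 develops both methods from first principles, and treats the Davidon update after the BFGS update.

The ingredients of the proof below are known:

- The splitting of the Davidon matrix into a projection and a sum of rank-one terms is contained in Theorems 3 and 4 of Reference 1, where it comes after the main result. Projection methods of this type are also treated by Pearson (Ref. 9).
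- Lemma 1 is the fact behind the method of shortest residuals (Ref. 10). Ek and Forsgren (Ref. 11) use the same equal inner products in their derivation of conjugate gradients.
- The use of the symmetry in (2) is the classical conjugate direction argument.

The contribution here is to make the splitting the inductive hypothesis. A single use of that symmetry then gives both the orthogonality of the gradients and the next splitting, so that neither method has to be analyzed beforehand.

## THE TWO ALGORITHMS

Both methods start at $x_0$, use exact searches, and stop when the gradient vanishes. The Davidon method searches along $p_i=H_ig_i$, where $H_0=I$ and

$$H_{i+1}=H_i+Y_i-Z_i,\qquad Y_i=\frac{\Delta x_i\,\Delta x_i^T}{\Delta x_i^T\Delta g_i},\qquad Z_i=\frac{H_i\Delta g_i\,\Delta g_i^TH_i}{\Delta g_i^TH_i\Delta g_i} \tag{3}$$

The conjugate gradient method searches along

$$r_0=g_0,\qquad r_i=g_i+\frac{|g_i|^2}{|g_{i-1}|^2}\,r_{i-1}$$

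Dividing this recursion by $|g_i|^2$ and summing gives

$$r_i=|g_i|^2u_i,\qquad\text{where}\qquad u_i=\sum_{j=0}^{i}\frac{g_j}{|g_j|^2} \tag{4}$$

The sum of the weights in $u_i$ is denoted by $\sigma_i=\sum_{j=0}^i 1/|g_j|^2$.

## THE WEIGHTED MEAN OF ORTHOGONAL GRADIENTS

Let $L_i$ be the span of $\Delta g_0,\dots,\Delta g_{i-1}$, and let $Q_i$ be the orthogonal projection onto $L_i^\perp$. In particular, $Q_0=I$.

**Lemma 1:** *If $g_0,\dots,g_i$ are non-zero and mutually orthogonal, then $Q_ig_i=u_i/\sigma_i$.*

The vector $u_i/\sigma_i$ is a weighted mean of $g_0,\dots,g_i$, so it differs from $g_i$ by an element of $L_i$. It is orthogonal to $L_i$ because $u_i^Tg_j=1$ for every $j\le i$. ∎

## EQUIVALENCE OF THE TWO METHODS

**Theorem 1:** *Let $A$ be symmetric and positive definite, let $H_0=I$, and let the searches be exact. From any $x_0$, the Davidon method is well defined until it reaches $h$, which takes $m\le n$ steps. The conjugate gradient method from $x_0$ generates the same points, and*

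$$p_i=\alpha_ir_i,\qquad \alpha_i=\frac{1}{\sigma_i|g_i|^2}>0,\qquad 0\le i<m$$

Run the Davidon method. It will be shown by induction that, if $g_0,\dots,g_{i-1}$ are non-zero, then $x_i$ and $H_i$ are defined and

(a) $g_0,\dots,g_i$ are mutually orthogonal;

(b) $\Delta x_0,\dots,\Delta x_{i-1}$ span the same space as $g_0,\dots,g_{i-1}$;

(c) $H_i=Q_i+\sum_{j<i}Y_j$.

These are trivial for $i=0$. Assume them for $i$, and let $g_i\neq0$.

By (a) and (b), $g_i$ is orthogonal to $\Delta x_j$ for $j<i$, so $Y_jg_i=0$ and

$$p_i=Q_ig_i=u_i/\sigma_i\qquad\text{by (c) and Lemma 1} \tag{5}$$

Since $u_i^Tg_i=1$, equation (1) makes $\Delta x_i$ a non-zero multiple of $u_i$. The coefficient of $g_i$ in $u_i$ is non-zero, so (b) holds for $i+1$. Also, $\Delta x_i$ is orthogonal to $L_i$ by (5), and therefore

$$\Delta x_j^T\Delta g_i=\Delta x_i^T\Delta g_j=0\qquad j<i\qquad\text{by (2)} \tag{6}$$

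It follows that $g_{i+1}=g_i+\Delta g_i$ is orthogonal to $\Delta x_j$ for $j<i$. It is orthogonal to $\Delta x_i$ by (1). With (b) for $i+1$, this gives (a) for $i+1$.

Equation (6) also says that $Y_j\Delta g_i=0$ for $j<i$. Hence $H_i\Delta g_i=w$, where $w=Q_i\Delta g_i$ is the component of $\Delta g_i$ orthogonal to $L_i$. This component is non-zero, because $\Delta x_i$ is orthogonal to $L_i$ while $\Delta x_i^T\Delta g_i>0$. Both denominators in (3) are thus positive, and since $H_i$ is symmetric,

$$Q_i-Z_i=Q_i-\frac{ww^T}{|w|^2}=Q_{i+1} \tag{7}$$

The last equality holds because $L_{i+1}$ is the orthogonal sum of $L_i$ and the line through $w$. This gives (c) for $i+1$ and completes the induction.

There are at most $n$ non-zero orthogonal vectors, so (a) forces $g_m=0$ for some first $m\le n$. By (4) and (5), each $p_i$ with $i<m$ is $\alpha_i$ times the direction that the conjugate gradient rule forms from the same gradients. The two methods therefore take the same steps. ∎

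At $x_m$ both directions are zero and both methods stop. Theorem 1 thus covers every index at which Theorem 2 of Reference 1 has a meaning.

## EIGENVECTORS, GEOMETRY AND THE MODIFIED METHOD

The three statements below contain Theorems 1, 3 and 4 of Reference 1, in that order. None of them was assumed above.

**Theorem 2:** *Under the assumptions of Theorem 1, the following hold for $0\le i<m$.*

*(i) $H_ig_j=g_j$ for $i<j\le m$.*

*(ii) $g_i-p_i$ is a linear combination of $\Delta g_0,\dots,\Delta g_{i-1}$, and $p_i$ is the shortest vector in the affine hull of $g_0,\dots,g_i$.*

*(iii) Omitting the term $Y_i$ from every update (3) leaves the directions unchanged.*

For $j>i$, properties (a) and (b) make $g_j$ orthogonal to $L_i$ and to $\Delta x_0,\dots,\Delta x_{i-1}$, so (c) gives (i). The affine hull in (ii) is $g_i+L_i$, whose shortest vector is $Q_ig_i=p_i$. Finally, (7) can be written

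$$Q_{i+1}=Q_i-\frac{Q_i\Delta g_i\,\Delta g_i^TQ_i}{\Delta g_i^TQ_i\Delta g_i},\qquad Q_0=I$$

This is (3) without $Y_i$, and $Q_ig_i=p_i$ by (5), which proves (iii). ∎

## CONCLUDING REMARKS

The table compares the proof with the closest earlier ones, each restricted to the Davidon update. References 6 and 7 also cover other updates, which are not considered here.

| Proof | Quoted theory of the methods | Further work |
|---|---|---|
| Ref. 1 | Conjugacy and positive definiteness for Davidon; orthogonality relations for conjugate gradients | Eigenvector lemma and theorem, recursion for $p_i$, induction on the factor |
| Ref. 6 | Orthogonality theorem for conjugate gradients | Induction on $H_ig_k=g_k$, expansion of $H_{k+1}g_{k+1}$, recurrence for the factor |
| Ref. 7 | Krylov subspace theory of conjugate gradients | Uniqueness of the direction, range condition and secant equations for the update |
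| This paper | None | Lemma 1 and one induction |

Each of the three earlier proofs rests on a theorem that needs an induction of its own. Here that work is included, and it amounts to equation (6) and the three sentences after it. No recurrence for $p_i$ or $\alpha_i$ is computed, and the sign of $\alpha_i$ is read off from its closed form.

The assumption $H_0=I$ is the one made in the body of Reference 1. Her abstract describes it as an initial step of steepest descent, but that condition alone would not suffice. For example, take

$$A=\begin{pmatrix}1&1&1\\1&3&0\\1&0&3\end{pmatrix},\qquad g_0=(1,0,0)^T,\qquad H_0=\operatorname{diag}(1,1,2)$$

Then $p_0=g_0$, but $p_1=\tfrac14(3,-1,-2)^T$ is not parallel to $r_1=(2,-1,-1)^T$.
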